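# Sharp Hessian growth conditions for the Polak–Ribière–Polyak algorithm in Case i of the YWL line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Yang and Wang (J. Inequal. Appl. 2019:195) study the Polak–Ribière–Polyak algorithm on runs that stay in "Case i" of the Yuan–Wei–Lu (YWL) line search. They obtain $\liminf\|g_k\|=0$ from a bounded level set and a Lipschitz gradient. We determine how fast the Hessian may grow when both assumptions are dropped and $f\in C^2$ is bounded below.

Let $\|\nabla^2f(x)\|\le L(\|x-x_1\|)$, where $L$ is continuous and nondecreasing and $L(0)$ exceeds a constant fixed by the line search parameters. Convergence in Case i is then guaranteed if and only if $\int^\infty dr/L(r)=\infty$. We also bound the worst-case number of iterations with $\|g_k\|\ge\varepsilon$ from both sides. For $L(r)=L(0)(1+r)^\nu$ and small $\varepsilon$, it is $\Theta(\varepsilon^{-2/(1-\nu)})$ if $0\le\nu<1$, $e^{\Theta(1/\varepsilon)}$ if $\nu=1$, and infinite if $\nu>1$. Steepest descent needs only $O(\varepsilon^{-2-\nu})$ iterations.

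If instead $\|\nabla^2f\|=O(\omega(\|\nabla f\|))$, with $\omega$ positive, continuous and nondecreasing, the exact condition is $\int^\infty t\,dt/\omega(t)=\infty$. All examples have two variables and use steps with $g_{k+1}^Td_k=0$.

**MSC:** 90C26; 90C60

**Keywords:** PRP method; YWL line search; Global convergence; Lower bound; Generalized smoothness

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$
where $f\in C^2$ is bounded below. Write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak–Ribière–Polyak (PRP) method [12, 13] starts from $d_1=-g_1$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{1.2}$$

The method can fail on nonconvex functions, as the examples of Powell [15] and Dai [4] show. Dai et al. [5] showed that a bounded level set cannot in general be dispensed with for methods of PRP type. Diao [6] recently gave a planar example with unit-length steps that is bounded below, has a Lipschitz gradient, and works for arbitrary Wolfe constants. On the other hand, sufficiently short steps restore convergence under the usual assumptions (Powell [14], Grippo and Lucidi [8]).

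The YWL line search of Yuan, Wei and Lu [16] accepts $\alpha_k>0$ when
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\Big[-\delta_1g_k^Td_k,\ \delta\frac{\alpha_k}2\|d_k\|^2\Big]\tag{1.3}$$
and
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k+\min\big[-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\big],\tag{1.4}$$
where $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$. A step is in *Case i* if
$$\delta\alpha_k\|d_k\|^2\le-\delta_1g_k^Td_k.\tag{1.5}$$
Li, Yang and Wang [10] removed two side conditions from the convergence theorem of [16]. Their result is that $\liminf\|g_k\|=0$ if every step is in Case i, the initial level set is bounded, and $g$ is Lipschitz.

We ask how far the last two hypotheses can be weakened. Two replacements for a Lipschitz gradient are common in the analysis of gradient methods. The Hessian may grow with the distance from a fixed point [11], or with the gradient norm [9, 17]. We find the exact limit in both cases.

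- Under growth with the distance, convergence in Case i is guaranteed exactly when the solution of $R'=L(R)$, $R(0)=0$, does not blow up. The worst-case iteration count is $\varepsilon^{-2}R'(1/\varepsilon)^2$, up to constant factors outside and inside $R'$. The lower bound and the counterexample require $L(0)\ge K_0\delta/\delta_1$, with an absolute constant $K_0$.
- With linear growth, PRP in Case i can need exponentially many iterations. Steepest descent with the same line search needs $O(\varepsilon^{-3})$.
- Under growth with the gradient norm, a second integral test is exact. It allows the growth $t^2\log t$ and excludes $t^2\log^2t$.

For Lipschitz gradients, the order $\varepsilon^{-2}$ is familiar from steepest descent [2], oracle lower bounds [1] and restarted conjugate gradient methods [3]. We know of no earlier sharp condition or lower bound for PRP in the larger classes above. The counterexamples of [4, 6, 15] do not supply one, because their steps do not tend to zero, as Case i steps must when $f$ is bounded below.

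Section 2 proves the upper bounds. Section 3 constructs the matching examples, and Section 4 concludes.

## 2 PRP algorithm and global convergence

**Algorithm 1** (PRP with the YWL line search, without a stopping tolerance)

Step 1: Given $x_1$, put $d_1=-g_1$ and $k=1$.

Step 2: Stop if $g_k=0$.

Step 3: Find $\alpha_k>0$ satisfying (1.3) and (1.4).

Step 4: Form $x_{k+1}$ and $d_{k+1}$ by (1.2), increase $k$ by one, and return to Step 2.

A *Case i run of length* $N\le\infty$ consists of the first $N$ steps of Algorithm 1, all of which satisfy (1.5). Throughout, $\Delta>0$ is fixed, and $L,\omega:[0,\infty)\to(0,\infty)$ are continuous and nondecreasing.

**Assumption** We use (A) together with either (B) or (C).

(A) $f\in C^2(\mathbb R^n)$ and $f(x_1)-\inf f\le\Delta$.

(B) $\|\nabla^2f(x)\|\le L(\|x-x_1\|)$ for all $x$.

(C) For some constant $C_f$, $\|\nabla^2f(x)\|\le C_f\,\omega(\|g(x)\|)$ for all $x$.

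Let $N(\varepsilon)$ be the supremum of the lengths $N$ of Case i runs with $\|g_k\|\ge\varepsilon$ for all $k\le N$. The supremum is over all $n$, $f$ and $x_1$ satisfying (A) and (B). Define
$$\Lambda(r)=\int_0^r\frac{d\rho}{L(\rho)},\qquad 
W(t)=\begin{cases}L(\Lambda^{-1}(t)),&0\le t<\Lambda(\infty),\\ \infty,&t\ge\Lambda(\infty).\end{cases}$$
The function $R=\Lambda^{-1}$ solves $R'=L(R)$, so $W=R'$ until the blow-up time. In particular, $W$ is nondecreasing.

**Remark**

(1) In Case i, $-g_k^Ts_k\ge(\delta/\delta_1)\|s_k\|^2\ge\|s_k\|^2$. Hence (1.3) gives $f_k-f_{k+1}\ge\frac\delta2\|s_k\|^2$, and (A) gives
$$\sum_k\|s_k\|^2\le D:=2\Delta/\delta.\tag{2.1}$$

(2) Put $\eta=1-\sigma$. In Case i, (1.4) implies
$$y_k^Td_k\ge-\eta\,g_k^Td_k.\tag{2.2}$$
Thus $y_k^Ts_k\ge\eta(\delta/\delta_1)\|s_k\|^2$, and no Case i run exists if $\sup L<\eta\delta/\delta_1$. A lower bound for $N(\varepsilon)$ therefore needs some condition on the size of $L$.

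(3) Let $0=r_0\le\dots\le r_m$ have gaps at most $a$. Since $1/L$ is nonincreasing,
$$\sum_{i=1}^m\frac{r_i-r_{i-1}}{L(r_i)}\le\Lambda(r_m)\le\sum_{i=1}^m\frac{r_i-r_{i-1}}{L(r_{i-1})}\le\sum_{i=1}^m\frac{r_i-r_{i-1}}{L(r_i)}+\frac a{L(0)}.\tag{2.3}$$

A short step pulls the PRP direction towards $-g$, an observation that goes back to [14] and is also used in [7, 10]. The next lemma makes it quantitative without bounding $g_k$ or $d_k$.

**Lemma 2.1** *Let (A) hold. Suppose that a Case i run of finite length $N$ satisfies $\|g_k\|\ge\varepsilon$ and $\|y_k\|\le L_k\|s_k\|$ for $k\le N$, where $0<L_1\le\dots\le L_N$. Then*
$$\sum_{k=1}^N\frac{\varepsilon^2}{L_k^2}\le\frac{81D}{\eta^2}.\tag{2.4}$$

*Proof* For $k\le N$, put
$$e_k=\frac{\|d_k+g_k\|}{\|g_k\|},\qquad m_k=\frac{L_k\|s_k\|}{\varepsilon}\ge\frac{\|y_k\|}{\|g_k\|},$$
and set $e_{N+1}=0$. By (1.2), $e_1=0$ and
$$e_{k+1}\le\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\le m_k(1+e_k).$$
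Let $V_k=\log(4e_k)$ if $e_k>1/2$, and $V_k=0$ otherwise. We claim that
$$\log2+V_{k+1}-V_k\le45\,m_k^2/\eta^2.\tag{2.5}$$

Case 1: $e_k\le1/2$. Then $-g_k^Td_k\ge\|g_k\|^2/2$ and $\|d_k\|\le3\|g_k\|/2$. So (2.2) gives $m_k\ge\eta/3$, and hence $\log2\le9m_k^2/\eta^2$. Also $4e_{k+1}\le6m_k$, so $V_{k+1}\le36m_k^2$ because $\log t\le t^2$. Adding the two bounds gives (2.5).

Case 2: $e_k>1/2$ and $e_{k+1}>1/2$. Then $e_{k+1}\le3m_ke_k$, and the left side of (2.5) is at most $\log(6m_k)\le36m_k^2$.

Case 3: $e_k>1/2\ge e_{k+1}$. Then the left side is negative.

The weights $w_k=\varepsilon^2/L_k^2$ are nonincreasing, and $V_1=V_{N+1}=0$. Therefore
$$\sum_{k=1}^Nw_k(V_{k+1}-V_k)=\sum_{k=2}^N(w_{k-1}-w_k)V_k\ge0.$$
Multiply (2.5) by $w_k$ and sum. Since $w_km_k^2=\|s_k\|^2$ and $45/\log2<81$, (2.1) gives (2.4). □

**Theorem 2.1** *There is a constant $C$, depending only on $\delta$, $\sigma$, $\Delta$ and $L(0)$, such that*
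$$N(\varepsilon)\le C\varepsilon^{-2}W(C/\varepsilon)^2,\qquad 0<\varepsilon\le1.$$
*In particular, if (A) and (B) hold and $\int_0^\infty dr/L(r)=\infty$, then every infinite Case i run has $\liminf\|g_k\|=0$.*

*Proof* Take a Case i run of finite length $N$ with $\|g_k\|\ge\varepsilon$. Put $r_k=\sum_{i\le k}\|s_i\|$. By (B), Lemma 2.1 applies with $L_k=L(r_k)$. The Cauchy–Schwarz inequality, (2.1) and (2.4) give
$$\sum_{k=1}^N\frac{\|s_k\|}{L(r_k)}\le\frac{9D}{\eta\varepsilon}.$$
Each step has length at most $\sqrt D$. Hence (2.3) gives $\Lambda(r_N)\le C_1/\varepsilon$, where $C_1=9D/\eta+\sqrt D/L(0)$. Thus $L_k\le W(C_1/\varepsilon)$ for all $k\le N$, and (2.4) yields
$$N\le81D\eta^{-2}\varepsilon^{-2}W(C_1/\varepsilon)^2.$$

If $\Lambda(\infty)=\infty$, this bound is finite for every $\varepsilon$. An infinite run then has $\inf\|g_k\|=0$. As no $g_k$ vanishes, $\liminf\|g_k\|=0$. □

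For example, Theorem 2.1 gives convergence in Case i for every function that is bounded below and has a Lipschitz Hessian.

Under (C), we bound the gradient by the function gap, following an idea of [9].

**Theorem 2.2** *If (A) and (C) hold and $\int_0^\infty t\,dt/\omega(t)=\infty$, then every infinite Case i run has $\liminf\|g_k\|=0$.*

*Proof* Absorb $C_f$ into $\omega$, and put $\Omega(s)=\int_0^st\,dt/\omega(t)$. If $\|g_k\|>1$, follow the unit-speed curve $\dot x=-g/\|g\|$ from $x_k$ until $\|g\|=1$. This happens within time $\Delta$, because $f$ decreases at the rate $\|g\|>1$. Along the curve,
$$\Big|\frac d{dt}\Omega(\|g\|)\Big|\le\|g\|=-\frac{df}{dt}.$$
Hence $\Omega(\|g_k\|)\le\Omega(1)+\Delta$. Since $\Omega$ is unbounded, there is $G$ with $\|g_k\|\le G$ for all $k$.

Put $\bar L=\omega(G+1)$. The Hessian norm is at most $\bar L$ wherever $\|g\|\le G+1$. So $\|g\|$ cannot exceed $G+1$ within distance $1/\bar L$ of $x_k$. By (2.1), $s_k\to0$, and therefore $\|y_k\|\le\bar L\|s_k\|$ for large $k$. After enlarging $\bar L$, this holds for all $k$. Lemma 2.1 with $L_k=\bar L$ now excludes $\inf\|g_k\|>0$. □

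## 3 Lower bounds and counterexamples

We first prescribe the iterates and then interpolate a function, as in [2, 4, 6, 15]. As in [4, 6, 15], we use the fact that conjugacy determines the next direction in the plane. The additional task is to keep every step in Case i while matching a given bound on the Hessian.

Write $x=(u,v)^T$ and $x_k=(u_k,v_k)^T$. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and has support in $(-1/5,1/5)$.

**Lemma 3.1** *Let $b_1,b_2,\dots$ be nonzero, with $b_{k+1}\ne b_k$. Put $h_0=1$, $p_1=2b_1$ and*
$$p_{k+1}=\frac{b_{k+1}}{b_{k+1}-b_k}\,p_k,\qquad h_k=h_{k-1}-\frac{p_k}{b_k},\qquad z_k=(1,h_k)^T.\tag{3.1}$$
*Let $x_1=0$ and $x_{k+1}=x_k+l_kz_k$, where*
$$0<\frac{l_k}{p_k}\le\frac{\delta_1}{\delta(1+h_k^2)}.\tag{3.2}$$
*Suppose that $f\in C^2(\mathbb R^2)$ satisfies*
$$g_k=b_k(-h_{k-1},1)^T,\qquad f_{k+1}=f_k-\tfrac12l_kp_k.\tag{3.3}$$
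*Then the finite or infinite sequence $(x_k)$ is a Case i run, with $g_{k+1}^Td_k=0$ and $d_k=\|g_k\|^2z_k/p_k$.*

*Proof* From (3.1) and (3.3),
$$g_{k+1}^Tz_k=0,\qquad g_k^Tz_k=-p_k,\qquad g_k^Tz_{k+1}=-p_k-\frac{b_kp_{k+1}}{b_{k+1}}=-p_{k+1}.$$
Thus $y_k^Tz_{k+1}=0$.

The formula for $d_k$ holds at $k=1$, because $h_1=-1$. If it holds at $k$, then $d_k^Ty_k=\|g_k\|^2\neq0$, and (1.2) gives $d_{k+1}^Ty_k=0$. So $d_{k+1}$ is a multiple of $z_{k+1}$. The identity $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$ determines the multiple and completes the induction.

The step size is $\alpha_k=l_kp_k/\|g_k\|^2>0$, and $-g_k^Ts_k=l_kp_k$. Hence (3.2) is (1.5). Condition (1.3) follows from $\delta<1/2$. Condition (1.4) follows from $g_{k+1}^Td_k=0$ and $\delta_1<\sigma$. □

These runs satisfy the sufficient descent and strong Wolfe conditions. They therefore also meet the two side conditions of [16] that were removed in [10].

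### 3.1 Growth with the distance

**Theorem 3.1** *There is an absolute constant $K_0$ with the following property. Suppose that $L(0)\ge K:=K_0\delta/\delta_1$, and put $c=\Delta/(40K^2)$. For every sufficiently small $\varepsilon>0$, some $f\in C^\infty(\mathbb R^2)$ satisfying (A) and (B) has a Case i run with $\|g_k\|\ge\varepsilon$ throughout and with length at least*
$$c\,\varepsilon^{-2}W(c/\varepsilon)^2.$$
*The run is infinite if $\int_0^\infty dr/L(r)\le c/\varepsilon$. Every step ends at the first local minimizer along its ray, and every $\beta_k$ is positive.*

*Proof* Put $A=5\delta/\delta_1>5$, and assume $(A+2)\varepsilon^2\le\Delta/40$. The constant $K_0\ge5$ is fixed in Step 4.

*Step 1: the orbit.* Let $\tau=(1+\sqrt5)/2$. We form $(b_k)$ by joining blocks of two types. Type H holds the step length, and type S shrinks it. Write the first $p_k$ of block $j$ as $P=2\varepsilon/T_j$, so that $T_1=1$. Using $\tau^2=\tau+1$ in (3.1), we obtain the following table.

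| Type | $b_k/\varepsilon$ | $p_k/P$ | $T_j(h_k-h_{k-1})/2$ | $T_{j+1}$ |
|---|---|---|---|---|
| H | $1,\ \tau,\ -1,\ -\tau$ | $1,\ \tau^2,\ 1,\ \tau^2$ | $-1,\ -\tau,\ 1,\ \tau$ | $T_j$ |
| S | $1,\ -1$ | $1,\ \frac12$ | $-1,\ \frac12$ | $4T_j$ |

Take $l_k=p_k/A>0$. Let $U_j$ be the abscissa of the first point of block $j$, and put $U_0=U_1=0$. Choose type S for block $j$ if $L(U_j)\ge KT_j$, and type H otherwise. By induction,
$$KT_j\le4L(U_{j-1}).\tag{3.4}$$
It follows that $U_j\to\infty$. Otherwise $T_j$ would be bounded, so the $l_k$ would be bounded away from zero, a contradiction.

The first block has type S. Thus $h_1=-1$, $h_2=0$, and $T_j\ge4$ for $j\ge2$. Completed later blocks lower $h$ by at most $\sum_{i\ge1}4^{-i}=1/3$ in total. Within such a block, the partial sums of the increments lie in $[-\tau^2/2,0]$. Hence $-2\le h_k\le0$ for $k\ge1$, and (3.2) holds.

Define the data $g_k$ and $f_k$ by (3.3), with $f_1=0$. The table gives
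$$\varepsilon\le\|g_k\|\le4\varepsilon,\qquad l_{k+1}<3l_k,\qquad \frac{\varepsilon}{AT_j}\le l_k\le\frac{2\varepsilon}5\quad(k\text{ in block }j).\tag{3.5}$$
It also gives $U_{j+1}-U_j\le\varepsilon$. Put $a_j=\varepsilon^2/T_j^2$. The decrease of $f_k$ over block $j$ is at most $4(1+\tau^4)a_j/A\le7a_j$.

*Step 2: the number of blocks.* The $a_j$ of all S blocks sum to at most $2\varepsilon^2$. For an H block, $T_j>L(U_j)/K$, so
$$a_j\le\frac{K^2\varepsilon^2}{L(U_j)^2},\qquad a_j\le AK\varepsilon\,\frac{U_{j+1}-U_j}{L(U_j)}.\tag{3.6}$$
Put $\Sigma_m=\sum_{j<m}a_j$. By (2.3), the second bound in (3.6) and $L(0)\ge K\ge A$,
$$\Sigma_m\le AK\varepsilon\Lambda(U_m)+(A+2)\varepsilon^2\le K^2\varepsilon\Lambda(U_m)+\Delta/40.\tag{3.7}$$

If $\Sigma_m\le\Delta/10$ for all $m$, keep the whole infinite orbit. By (3.7), this happens whenever $\Lambda(\infty)\le c/\varepsilon$.

Otherwise, let $m$ and $M$ be the first indices with $\Sigma_m>\Delta/20$ and $\Sigma_M>\Delta/10$. Keep the blocks $j<M$ and their final point $x_{N+1}$. By (3.7), $\Lambda(U_m)>c/\varepsilon$, so $L(U_j)\ge W(c/\varepsilon)$ for $j\ge m$. The $a_j$ of the H blocks with $m\le j<M$ sum to at least $\Delta/20-3\varepsilon^2\ge\Delta/40$. By the first bound in (3.6), there are at least $c\varepsilon^{-2}W(c/\varepsilon)^2$ such blocks.

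In both cases, the total decrease of $f_k$ is at most $7(\Delta/10+\varepsilon^2)$.

*Step 3: the function.* On $[u_k,u_{k+1}]$, define
$$F(u)=f_k+Al_k^2\Big(\frac{\xi^2}2-\xi+\xi\chi(\xi)\Big),\qquad \xi=\frac{u-u_k}{l_k}.$$
Since $f_{k+1}=f_k-Al_k^2/2$, the pieces adjacent to $u_k$ both equal $f_k+\frac A2(u-u_k)^2$ near $u_k$. Use these quadratics to extend $F$ to $u\le u_1$ and, for a finite orbit, to $u\ge u_{N+1}$. Then $F\in C^\infty(\mathbb R)$ and $F\ge\inf_kf_k$.

For each retained point, put
$$B_k(x)=g_k^T(x-x_k)\,\chi\Big(\frac{u-u_k}{l_k}\Big)\,\chi\Big(\frac{v-v_k-h_k(u-u_k)}{l_k}\Big),$$
and define
$$f(x)=F(u)+\sum_kB_k(x).$$
By (3.5), the strips $|u-u_k|\le l_k/5$ are disjoint. They are also locally finite. So $f$ is smooth, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. By Lemma 3.1, the orbit is a Case i run.

The function $B_{k+1}$ vanishes on the $k$th search line, because $g_{k+1}^Tz_k=0$. Consequently
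$$f(x_k+\xi s_k)=f_k+Al_k^2(\xi^2/2-\xi)$$
for $0\le\xi\le1$ and for $\xi$ slightly larger than $1$. Thus $x_{k+1}$ is the first local minimizer. Also $\beta_k\|d_k\|^2=d_{k+1}^Td_k>0$, because all $p_k$ are positive and $h_kh_{k+1}\ge0$.

*Step 4: the assumptions.* On the support of $B_k$ we have $\|x-x_k\|\le l_k$, so $|B_k|\le2\varepsilon^2$. Hence
$$f(x_1)-\inf f\le\tfrac7{10}\Delta+9\varepsilon^2\le\Delta,$$
which is (A).

Since $|h_k|\le2$, rescaling by $l_k$ gives a constant $C_0\ge1$, depending only on $\chi$, such that
$$|F''|\le C_0A,\qquad\|\nabla^2B_k\|\le C_0\|g_k\|/l_k.$$
Let $x_k$ belong to block $j$. On the support of $B_k$ we have $\|x\|\ge U_{j-1}$, since $u>u_{k-1}$ there when $k\ge2$. So (3.4) and (3.5) give
$$\|\nabla^2B_k(x)\|\le4C_0AT_j\le16C_0A\,L(\|x\|)/K.$$
As $L\ge K$, we obtain $\|\nabla^2f(x)\|\le17C_0A\,L(\|x\|)/K$ everywhere. With $K_0=85C_0$, this is (B). □

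Because $\beta_k>0$, the same run is produced by the nonnegative PRP method of Gilbert and Nocedal [7].

**Corollary 3.1** *Let $L(r)=L(0)(1+r)^\nu$, with $\nu\ge0$ and $L(0)\ge K_0\delta/\delta_1$. As $\varepsilon\to0$,*
$$N(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-2/(1-\nu)}),&0\le\nu<1,\\ e^{\Theta(1/\varepsilon)},&\nu=1,\\ \infty,&\nu>1.\end{cases}$$
*On the same class, steepest descent with any YWL steps reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2-\nu})$ iterations.*

*Proof* For $\nu<1$, $W(t)=L(0)\big(1+(1-\nu)L(0)t\big)^{\nu/(1-\nu)}$. For $\nu=1$, $W(t)=L(0)e^{L(0)t}$. For $\nu>1$, $\Lambda(\infty)<\infty$. Now apply Theorems 2.1 and 3.1.

If $d_k=-g_k$ and $\|g_k\|\ge\varepsilon$, then (1.3) gives $f_k-f_{k+1}\ge(\delta-\delta_1)\varepsilon\|s_k\|$. The path therefore has length at most $r=\Delta/((\delta-\delta_1)\varepsilon)$. By (1.4), each step has length at least $\eta\varepsilon/L(r)$. So there are at most $rL(r)/(\eta\varepsilon)$ steps. □

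In one variable, every nonzero Case i direction is a positive multiple of $-g_k$, and a zero direction is followed by $-g_{k+1}$. The last argument then applies to PRP as well, so a counterexample needs at least two variables.

### 3.2 Growth with the gradient norm

**Theorem 3.2** *If $I:=\int_0^\infty t\,dt/\omega(t)<\infty$, then there is a bounded function $f\in C^2(\mathbb R^2)$ satisfying (C) that has an infinite Case i run with $\|g_k\|\to\infty$.*

*Proof* The iterates will travel along a cliff of bounded height that becomes steeper and steeper.

*Step 1: the orbit.* Put
$$b_1=\frac16,\qquad b_{2j}=\frac{3(j+2)}j\,b_{2j-1},\qquad b_{2j+1}=\frac25\,b_{2j}.$$
Then $0<1/b_k=O(\theta^k)$, where $\theta=\sqrt{5/6}$. By (3.1),
$$p_{2j-1}=\frac{(-1)^{j-1}}{j+2},\qquad p_{2j}=\frac{3(-1)^{j-1}}{2(j+3)}.$$
Thus $1/(3k)\le|p_k|\le3/k$, and $h_k=h_\infty+O(\theta^k)$ for some $h_\infty$.

Let $(n_1,n_2,n_3,n_4)=(1,4,7,6)$ and $n_{k+4}=n_k+4$. These integers are distinct, they satisfy $k\le n_k\le k+4$, and $n_{k+1}-n_k$ has the sign of $p_k$. For $\lambda>0$, put
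$$u_k=\lambda\log n_k,\qquad l_k=u_{k+1}-u_k,\qquad f_k=\frac12\sum_{i\ge k}l_ip_i.$$
Since $|l_k|\le3\lambda/k$, we can fix $\lambda$ so small that (3.2) holds and $0<f_k<1$.

Define $x_k$ and $g_k$ as in Lemma 3.1. The increments of $v_k-h_\infty u_k$ are $O(\theta^k)$. Hence $v_k=\gamma_0(u_k)+O(\theta^k)$ for an affine function $\gamma_0$ of slope $h_\infty$.

*Step 2: the position and width of the cliff.* For $i\ne k$, we have $|u_i-u_k|\ge\lambda/(n_k+1)\ge\lambda/(6k)$. So the functions $\chi_k(u)=\chi(6k(u-u_k)/\lambda)$ have disjoint, locally finite supports. Define
$$\gamma(u)=\gamma_0(u)+\sum_k\chi_k(u)\Big[v_k-\frac{f_k}{b_k}+h_{k-1}(u-u_k)-\gamma_0(u)\Big],$$
$$E(u)=\sum_k\frac{\chi_k(u)}{b_k}+\frac{1-\sum_k\chi_k(u)}{\cosh(2u/\lambda)}>0.$$
On the support of $\chi_k$, the bracket and its derivative are $O(\theta^k)$. On the same set, $1/\cosh(2u/\lambda)$ and its first two derivatives are $O(k^{-2})$. Since $\chi_k'=O(k)$ and $\chi_k''=O(k^2)$, the functions $\gamma'$, $\gamma''$, $E'$ and $E''$ are bounded on $\mathbb R$.

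*Step 3: the profile of the cliff.* For $a>0$, let
$$\psi(a)=\int_0^{1/a}\frac{t^2\,dt}{\omega(t)}+a^{-1/2}(1+a)^{-3/2}.$$
This function is continuous and decreasing, and $\psi(0+)=\infty$. Fubini's theorem and the monotonicity of $\omega$ give
$$\int_0^\infty\psi=I+2,\qquad\int_0^\infty a\psi(a)\,da=\infty,\qquad\frac1{\psi(a)}\le3a^3\omega(1/a).\tag{3.8}$$

Put $J=I+3$. For $1\le y<J$, define $a(y)$ by $y=1+\int_0^{a(y)}\psi$. Then $a'=1/\psi(a)$, and both $a$ and $a'$ tend to $0$ as $y\downarrow1$. Let $\zeta$ be the odd function on $(-J,J)$ that vanishes on $[-1,1]$ and has $\zeta'=a$ on $[1,J)$. It is $C^2$ and nondecreasing. By the second identity in (3.8), it maps $(-J,J)$ onto $\mathbb R$.

*Step 4: the function.* Define $f(u,v)\in(-J,J)$ as the unique solution of
$$v=\gamma(u)+E(u)f+\zeta(f).\tag{3.9}$$
The derivative of the right side with respect to $f$ is $Q=E(u)+\zeta'(f)>0$, so $f\in C^2(\mathbb R^2)$. Near $x_k$, equation (3.9) is solved by $f=f_k+g_k^T(x-x_k)$. Lemma 3.1 therefore gives an infinite Case i run, and $\|g_k\|\ge b_k\to\infty$.

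It remains to check (C). With $\mathbf e=(1,0)^T$, differentiating (3.9) gives
$$Q\,g=(-\gamma'-E'f,\ 1)^T,$$
$$-Q\,\nabla^2f=\zeta''(f)\,gg^T+E'(\mathbf eg^T+g\mathbf e^T)+(\gamma''+E''f)\,\mathbf e\mathbf e^T.$$
Put $t=1/Q$. By Step 2 and the boundedness of $f$, there is a constant $C$ such that $t\le\|g\|\le Ct$ and
$$\|\nabla^2f\|\le C\big(|\zeta''(f)|\,t^3+t^2+t\big).$$
If $|f|\le1$, then $\zeta''(f)=0$. Otherwise, (3.8) gives
$$|\zeta''(f)|=\frac1{\psi(\zeta'(f))}\le\frac1{\psi(Q)}\le\frac{3\omega(t)}{t^3}.$$
Finally, $t^2\le2I\omega(t)$ by monotonicity, and $t\le1+t^2\le(1/\omega(0)+2I)\,\omega(t)$. Thus $\|\nabla^2f\|\le C_f\,\omega(t)\le C_f\,\omega(\|g\|)$ for some constant $C_f$. □

## 4 Conclusion

For Case i runs on $C^2$ functions that are bounded below, the results are as follows.

(1) The bounded level set and the Lipschitz gradient in [10] can be replaced by (B) with $\int^\infty dr/L(r)=\infty$, or by (C) with $\int^\infty t\,dt/\omega(t)=\infty$. The second test is exact. The first is exact when $L(0)\ge K_0\delta/\delta_1$.

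(2) Under the same condition on $L(0)$, for small $\varepsilon$,
$$c\,\varepsilon^{-2}W(c/\varepsilon)^2\le N(\varepsilon)\le C\varepsilon^{-2}W(C/\varepsilon)^2.$$
This is a worst case over admissible steps. The lower bound is attained by first local minimizers, and we do not claim it for every implementation of the line search.

(3) The examples in Section 3.1 have large third derivatives. Theorem 2.1 gives the bound $e^{O(1/\varepsilon)}$ for functions with a Lipschitz Hessian, and we do not know whether a polynomial bound holds on that smaller class.

## References

1. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
2. Cartis, C., Gould, N.I.M., Toint, P.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
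3. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
4. Dai, Y.: Convergence properties of the BFGS algorithm. SIAM J. Optim. **13**, 693–701 (2002)
5. Dai, Y., Han, J., Liu, G., Sun, D., Yin, H., Yuan, Y.: Convergence properties of nonlinear conjugate gradient methods. SIAM J. Optim. **10**, 345–358 (1999)
6. Diao, R.: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026)
7. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
8. Grippo, L., Lucidi, S.: A globally convergent version of the Polak–Ribière conjugate gradient method. Math. Program. **78**, 375–391 (1997)
9. Li, H., Qian, J., Tian, Y., Rakhlin, A., Jadbabaie, A.: Convex and non-convex optimization under generalized smoothness. Adv. Neural Inf. Process. Syst. **36** (2023)
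10. Li, X., Yang, T., Wang, X.: The global proof of the Polak–Ribière–Polak algorithm under the YWL inexact line search technique. J. Inequal. Appl. **2019**, 195 (2019)
11. Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. **28**, 333–354 (2018)
12. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. Rev. Fr. Inform. Rech. Opér. **3**, 35–43 (1969)
13. Polyak, B.T.: The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys. **9**, 94–112 (1969)
14. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
15. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis. Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
16. Yuan, G., Wei, Z., Lu, X.: Global convergence of BFGS and PRP methods under a modified weak Wolfe–Powell line search. Appl. Math. Model. **47**, 811–825 (2017)
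17. Zhang, J., He, T., Sra, S., Jadbabaie, A.: Why gradient clipping accelerates training: a theoretical justification for adaptivity. In: International Conference on Learning Representations (2020)
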